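\documentclass[letterpaper, 9 pt, conference]{IEEEtran}

\usepackage{enumerate}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sqr}{$\hfill\square$}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xo}{\mathcal{X}_0}

\title{Embedding Warm-Started Nonlinear Model Predictive Control in a Continuous-Time Dynamic Feedback without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a closed-form dynamic feedback that performs model predictive control without requiring the optimizer to be faster than the plant. The problem data are twice continuously differentiable, the stage cost has a quadratic lower bound, and the target is a strictly admissible equilibrium with a stabilizable linearization. The plant may be nonlinear, and the compact constraint set may be nonconvex. The controller stores a plan, shifts it continuously, and improves it by a gradient flow on a merit function. For every discretization step, horizon and optimizer gain, the closed loop is exponentially stable and satisfies the constraints at all times, provided that the initial state and plan lie in an explicit sublevel set of that function. No constraint qualification is needed. With suitable weights, a fine grid and a long horizon, such plans exist on any compact set of states from which a continuous input achieves finite cost with strict constraint satisfaction. An obstacle avoidance example shows that the warm start cannot be dispensed with in general. For linear plants with convex constraints and a strongly convex cost, stability is global for every gain, although constraint satisfaction still depends on the initial condition.
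\end{abstract}

\section{Introduction}
Actuator limits and safety requirements often decide how well a feedback system can perform. Model Predictive Control (MPC) accounts for them by optimizing a predicted trajectory, at the price of solving an Optimal Control Problem (OCP) while the plant is moving.

Many schemes reduce this price by letting the optimizer lag behind the solution. Examples are the real-time iteration \cite{RTI}, time-distributed optimization \cite{TDO,Zanelli}, and the single-iteration and reduced-order schemes of \cite{Chen,DiGregorio}. Their general stability results rest on a separation of timescales, in the form of sufficiently many iterations or sufficiently fast sampling.

Nicotra, Liao-McPherson and Kolmanovsky \cite{Source} took this idea to continuous time by using a primal-dual gradient flow as the controller. Their setting is a linear plant with convex constraints, strongly convex costs and terminal conditions, with the Linear Independence Constraint Qualification (LICQ) assumed at the optimum for every feasible state. Their Theorem 1 asserts asymptotic stability if the discretization step $\tau$ is small enough and the optimizer gain $\alpha$ is large enough. Their Theorem 2 adds an Explicit Reference Governor (ERG) and obtains constraint satisfaction up to a tolerance. They leave nonlinear plants to future work. Related flows have since been studied for stable or prestabilized linear plants \cite{Yoshida} and built in analogue hardware \cite{Ramesh}.

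This paper strengthens the stability theorem of \cite{Source} by changing the embedded flow. The controller is still a finite-dimensional differential equation in closed form. It needs no solver, no online simulation of the plant and no resets. For $C^2$ data, a stage cost with a quadratic lower bound, a compact constraint set, and a strictly admissible target with a stabilizable linearization, the following is proven.
\begin{enumerate}[1.]
\item For \emph{every} $\tau>0$ and \emph{every} $\alpha\geq0$, an explicit set of initial states and plans yields exponential stability, exact constraint satisfaction and a cost bound (Theorem \ref{trm:main}). The plant may be nonlinear and the constraints nonconvex, and the LICQ is not used.
\item With suitable weights, a small $\tau$ and a long horizon, the admissible initial states cover any compact set of states that can be steered to the target at finite cost by a continuous, strictly admissible input. For suitable initial plans, the cost falls below any continuous strict upper bound on the optimal cost (Theorem \ref{trm:cover}).
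\item Near a path of strictly admissible, stabilizable steady states that ends at the target, an ERG allows the controller to start from the zero plan (Theorem \ref{trm:erg}).
\item In the linear and convex setting of \cite{Source}, stability is global for every $\tau$ and $\alpha$. With an input saturation and a large $\alpha$, any bounded set of initial plans gives exact constraint satisfaction on compact sets of strictly certified states (Theorem \ref{trm:convex}).
\end{enumerate}

The principle that a shifted feasible plan guarantees stability, however little it is improved, is due to \cite{Scokaert}. The closest earlier result is that of DeHaan and Guay \cite{DeHaan}, who treat nonlinear plants in continuous time without timescale separation. Their controller is a hybrid system with resets, and it relies on integrating the prediction model over the horizon. Feller and Ebenbauer \cite{Feller} obtain stability for any number of iterations for discrete-time linear plants, and Muehlebach and D'Andrea \cite{Muehlebach} use shift-invariant basis functions for linear plants. Vahs et al.\ \cite{Vahs} let the plan of a nonlinear plant evolve continuously, but they solve a quadratic program at each instant and assume that it suffices to check the constraints on a grid.

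Several ingredients used below are classical. These are the link between Euler models and invariance of convex sets \cite{Blanchini}, a free initial node with an error feedback \cite{Mayne}, penalized dynamics \cite{Balakrishnan}, exponentially weighted costs \cite{Anderson}, and convexification through Hessian bounds \cite{Adjiman}. What appears to be new is a tightening term that makes a continuous shift compatible with nonconvex functions on an arbitrary grid (Proposition \ref{prp:shift}), and the closed-form Lyapunov function built on it.

Section \ref{s:problem} states the problem and Section \ref{s:strategy} constructs the merit function. Section \ref{s:primary} introduces the controller and contains the main results. Section \ref{s:aux} adds the ERG, Section \ref{s:convex} specializes to linear plants with convex data, and Section \ref{s:case} examines an obstacle avoidance problem analytically.

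\section{Problem Statement}\label{s:problem}
Let the plant and its constraints be
\begin{equation}\label{eq:plant}
\dot\xi=f(\xi,\nu),\qquad h(\xi,\nu)\leq0,
\end{equation}
with $\xi\in\real^n$, $\nu\in\real^m$ and $h$ taking values in $\real^p$. Coordinates are chosen so that the target is the origin. Write $y=(\xi,\nu)$ and $\Yc=\{y\,|\,h(y)\leq0\}$. The Euclidean norm is $|\cdot|$, and $|e|_P^2=e^TPe$. Vector inequalities, the positive part $(\cdot)_+$ and the addition of a scalar to a vector are understood entrywise.
\medskip
\begin{ass}\label{ass:plant}
The functions $f$ and $h$ are $C^2$, with $f(0)=0$ and $h(0)<0$. The pair $(A,B)$ given by $[A~B]=Df(0)$ is stabilizable. \sqr
\end{ass}
\medskip
\begin{ass}\label{ass:cost}
The stage cost $l$ is $C^2$, $l(0)=0$, and $l(y)\geq a|y|^2$ for some $a>0$ and all $y$. \sqr
\end{ass}
\medskip
\begin{ass}\label{ass:compact}
The set $\Yc$ is compact. \sqr
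\end{ass}
\medskip
A continuous function $y=(x,u)$ on $[0,\infty)$ will be called an \emph{admissible trajectory} from $\xi$ if $x(0)=\xi$, $\dot x=f(y)$, $h(y(s))<0$ for all $s$, and its cost $\int_0^\infty l(y(s))\,ds$ is finite. Let $\Sc$ be the set of states that have an admissible trajectory, and let $V(\xi)$ be the infimum of the cost over these trajectories.
\medskip
\begin{prb}
Find a closed-form dynamic feedback that exponentially stabilizes the origin and enforces the constraints on a prescribed compact subset of $\Sc$, with guarantees that do not depend on the optimizer gain. \sqr
\end{prb}

\section{Control Strategy}\label{s:strategy}
The controller stores a \emph{plan} $z=(z_0,\ldots,z_{N-1})$, where $z_k=(x_k,u_k)\in\real^{n+m}$ and $N\geq1$. Throughout, $z_k=0$ for $k\geq N$. Given a step $\tau>0$, define
\begin{equation}
e=\xi-x_0,\qquad d_k=\frac{x_{k+1}-x_k}{\tau}-f(z_k).
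\end{equation}
The underlying OCP is to minimize $\sum_k\tau l(z_k)$ subject to $e=0$, $d_k=0$ and $h(z_k)\leq0$. It will be handled by penalties, so the stored plan need not satisfy the model equations exactly.

By Assumption \ref{ass:plant}, there are a gain $K$, a matrix $0\prec P\preceq I$ and scalars $\lambda,\kappa>0$ such that
\begin{equation}\label{eq:lyap}
\begin{gathered}
(A+BK)^TP+P(A+BK)\preceq-5\lambda P,\\
|(e,Ke)|\leq\kappa|e|_P\quad\text{for all }e\in\real^n.
\end{gathered}
\end{equation}
Assumption \ref{ass:compact} and $\nabla l(0)=0$ provide constants $L,F\geq0$ and $H>0$ such that, for all $i$ and $j$,
\begin{subequations}\label{eq:constants}
\begin{align}
&\nabla^2l,~\nabla^2h_i,~\pm\nabla^2f_j\succeq-LI&&\text{on }\mathrm{conv}\,\Yc,\label{eq:L}\\
&\|Df(y)-Df(0)\|\leq F|y|&&\text{on }\Yc,\label{eq:F}\\
&|\nabla h_i|\leq H,\quad|\nabla l|\leq2H\sqrt l&&\text{on }\Yc.\label{eq:H}
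\end{align}
\end{subequations}
Besides $\tau$ and $N$, the design parameters are a weight $M>0$, a margin $\delta>0$ and a decay rate $\sigma>0$. They are subject only to
\begin{equation}\label{eq:param}
h(0)\leq-2\delta,\qquad\sigma\leq\lambda,\qquad\sigma\tau<1.
\end{equation}

The continuous-time counterpart of shifting the plan is
\begin{equation}\label{eq:shift}
\dot z_k=(z_{k+1}-z_k)/\tau.
\end{equation}
Each node moves along a chord towards its successor. This respects convex constraints and linear models. It does not respect nonconvex constraints or nonlinear models, and the error accumulates as information travels from node $k$ to node $0$. To pay for this error in advance, set
\begin{equation}\label{eq:q}
q_0=0,\qquad q_k=\frac L2\,k\,|z_k-z_{k-1}|^2\quad(k\geq1).
\end{equation}
With the weights $\omega_k=(1-\sigma\tau)^{-(k+1)}$, define
\begin{subequations}
\begin{align}
J&=\sum_{k=0}^N\omega_k\Bigl[\tau\bigl(l(z_k)+q_k\bigr)+M\bigl|(h(z_k)+q_k+2\delta)_+\bigr|^2\Bigr],\\
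D&=\sum_{k=0}^N\tau\omega_k\Bigl[\bigl|(q_k+d_k)_+\bigr|^2+\bigl|(q_k-d_k)_+\bigr|^2\Bigr].
\end{align}
\end{subequations}
Let $\Dc$ denote the time derivative along \eqref{eq:shift}. A sequence $(g_k)_{k\geq0}$ of $C^1$ functions of $z$ will be called a \emph{subsolution} at $z$ if
\begin{equation}
\tau\Dc g_k\leq g_{k+1}-g_k\quad\text{for all }k\geq0.
\end{equation}
\begin{prp}\label{prp:shift}
Let Assumptions \ref{ass:plant}--\ref{ass:compact} and \eqref{eq:param} hold, and let $z_k\in\Yc$ for all $k$. If $\varphi$ is $C^2$ and $\nabla^2\varphi\succeq-LI$ on $\mathrm{conv}\,\Yc$, then $\varphi(z_k)+q_k$ is a subsolution at $z$. Moreover,
\begin{equation}\label{eq:JD}
\Dc J\leq-l(z_0)-\sigma J,\qquad\Dc D\leq-|d_0|^2-\sigma D.
\end{equation}
\sqr
\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
The inequalities \eqref{eq:JD} contain no remainder in $\tau$, which is why the step can be arbitrary. The tightening is also mild: on samples of a Lipschitz trajectory over a fixed horizon, $q_k$ is of order $\tau$.

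It remains to tie the plan to the measured state. The \emph{merit function} is
\begin{equation}\label{eq:W}
W(\xi,z)=J+M\exp(CJ)\,E,\qquad E=|e|_P^2+\frac D\lambda,
\end{equation}
where $C=F^2\kappa^2/(a\lambda)$. Far from the target, the gain $K$ may let $e$ grow, at a rate bounded by $Cl(z_0)$. The factor $\exp(CJ)$ decreases at least at that rate, by \eqref{eq:JD}.

\section{Primary Control Loop}\label{s:primary}
This section turns the merit function into a controller and determines the initial conditions for which it works. For $\alpha\geq0$, the dynamic feedback is
\begin{equation}\label{eq:ctrl}
\begin{cases}
\dot z_k=\dfrac{z_{k+1}-z_k}{\tau}-\alpha\nabla_{z_k}W(\xi,z),\quad 0\leq k<N,\\[1ex]
\nu=u_0+K(\xi-x_0).
\end{cases}
\end{equation}
It has $N(n+m)$ states and no multipliers. Its right-hand side takes $O(N)$ evaluations of $f,h,l$ and their first derivatives. Since $\nabla W$ is locally Lipschitz, the closed loop has unique solutions.

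\subsection{Decrease of the Merit Function}
Define the constants
\begin{equation}\label{eq:Gamma}
\rho=\min\Bigl\{\delta,\frac{\delta}{2H\kappa},\frac{\lambda}{2F\kappa^2}\Bigr\},\quad\Gamma=M\rho^2,\quad\varepsilon=\frac{H^2\kappa^2}{\lambda M},
\end{equation}
where the third entry of the minimum is omitted if $F=0$. Let
\[
\Omega=\{(\xi,z)\,|\,W(\xi,z)\leq\Gamma\}.
\]
From here on, $\Dc$ denotes the derivative along the closed loop \eqref{eq:plant}, \eqref{eq:ctrl} with $\alpha=0$. This agrees with its earlier meaning on functions of $z$.
\medskip
\begin{prp}\label{prp:merit}
Under Assumptions \ref{ass:plant}--\ref{ass:compact} and \eqref{eq:param}, every $(\xi,z)\in\Omega$ satisfies
\begin{subequations}
\begin{align}
h(\xi,\nu)&\leq-\delta/2,\label{eq:safe}\\
l(\xi,\nu)&\leq(1+\varepsilon)\bigl(l(z_0)+\lambda M|e|_P^2\bigr),\label{eq:stage}\\
\Dc W&\leq-\sigma W-l(z_0)-\lambda M\exp(CJ)|e|_P^2,\label{eq:DW}
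\end{align}
\end{subequations}
with $\nu$ given by \eqref{eq:ctrl}. \sqr
\end{prp}
\medskip
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\subsection{Stability of the Interconnection}
The shift alone decreases $W$, and the gradient term can only add to the decrease. No small-gain condition is therefore needed.
\medskip
\begin{trm}\label{trm:main}
Let Assumptions \ref{ass:plant}--\ref{ass:compact} hold. Take any $\tau>0$, $N\geq1$, $M>0$ and $\alpha\geq0$, and any $\delta,\sigma>0$ satisfying \eqref{eq:param}. Then $\Omega$ is a compact, forward invariant neighborhood of the origin for \eqref{eq:plant}, \eqref{eq:ctrl}. Every solution that starts in $\Omega$ has the following properties.
\begin{enumerate}[1.]
\item $h(\xi(t),\nu(t))\leq-\delta/2$ for all $t\geq0$.
\item $|(\xi(t),z(t))|\leq c\exp(-\sigma t/2)\,|(\xi(0),z(0))|$, where $c$ depends neither on $\alpha$ nor on the solution.
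\item The closed-loop cost satisfies
\begin{equation}\label{eq:cost}
\int_0^\infty\Bigl(\frac{l(\xi,\nu)}{1+\varepsilon}+\alpha|\nabla_zW|^2\Bigr)dt\leq W(\xi(0),z(0)).
\end{equation}
\end{enumerate}
\sqr
\end{trm}
\begin{IEEEproof}
Since $\omega_k\geq1$, one has $W\geq\tau a|z|^2+M|\xi-x_0|_P^2$. Hence $W\geq c_1|(\xi,z)|^2$ for some $c_1>0$, and $\Omega$ is compact. By \eqref{eq:param}, $W(0)=0$, so $\Omega$ is a neighborhood of the origin and $\nabla W(0)=0$. As $\nabla W$ is Lipschitz on bounded sets, $W\leq c_2|(\xi,z)|^2$ on $\Omega$ for some $c_2$.

Along the closed loop, $\dot W=\Dc W-\alpha|\nabla_zW|^2$. Proposition \ref{prp:merit} and $J\geq0$ then give, on $\Omega$,
\begin{equation}\label{eq:diss}
\dot W\leq-\sigma W-\frac{l(\xi,\nu)}{1+\varepsilon}-\alpha|\nabla_zW|^2.
\end{equation}
In particular $\dot W<0$ whenever $W=\Gamma$. Solutions thus remain in $\Omega$ and exist for all $t\geq0$. Point 1 is \eqref{eq:safe}. Point 2 follows from \eqref{eq:diss} with $c=\sqrt{c_2/c_1}$, and Point 3 follows by integrating \eqref{eq:diss}.
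\end{IEEEproof}
\medskip
The gain $\alpha$ now affects performance only. By \eqref{eq:cost}, all progress made by the optimizer is deducted from the guaranteed cost. Moreover, for $\alpha,\eta>0$, the total time during which $|\nabla_zW|\geq\eta$ is at most $\Gamma/(\alpha\eta^2)$. The robustness margin is also independent of $\alpha$.
\medskip
\begin{cor}\label{cor:iss}
In the setting of Theorem \ref{trm:main}, let $\dot\xi=f(\xi,\nu)+w(t)$, with $w$ continuous and $\|w\|_\infty^2<\sigma\lambda\rho^2\exp(-C\Gamma)$. Then $\Omega$ remains forward invariant, Point 1 holds, and
\[
W(t)\leq\exp(-\sigma t)W(0)+\frac{M\exp(C\Gamma)}{\sigma\lambda}\|w\|_\infty^2.
\]
\sqr
\end{cor}
\begin{IEEEproof}
The disturbance adds the term $2M\exp(CJ)e^TPw$ to $\dot W$. This term is at most $M\exp(CJ)(\lambda|e|_P^2+|w|^2/\lambda)$. By \eqref{eq:DW} and $J\leq\Gamma$, it follows that $\dot W\leq-\sigma W+M\exp(C\Gamma)|w|^2/\lambda$ on $\Omega$. The right-hand side is negative when $W=\Gamma$.
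\end{IEEEproof}
\medskip
\begin{rmk}
Theorem \ref{trm:main} is out of reach for the primal-dual law of \cite{Source}. Near the target, its inequality multipliers stay at zero if they start there, and its remaining equations are proportional to $\alpha$. As $\alpha\to0$, the spectrum of the linearized loop therefore approaches that of $A$, together with zero. If $A$ has an eigenvalue with positive real part, that loop is unstable for all small $\alpha$. \sqr
\end{rmk}

\subsection{Admissible Initial Conditions}
By Theorem \ref{trm:main}, a solution that starts in $\Omega$ produces an admissible trajectory. Its initial state must then belong to $\Sc$, and its cost is at least $V(\xi(0))$. The next result shows that both limits can be approached.
\medskip
\begin{trm}\label{trm:cover}
Let Assumptions \ref{ass:plant} and \ref{ass:cost} hold. Let $\Xo\subset\Sc$ be compact, and let $\bar V$ be continuous with $\bar V>V$ on $\Xo$. If $\Yc$ is unbounded, append the constraints $|\xi|^2\leq R^2$ and $|\nu|^2\leq R^2$, with $R$ sufficiently large. Then there exist $\delta,M,\sigma>0$ and $\bar\tau\in(0,1)$ such that, whenever
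\begin{equation}\label{eq:N}
0<\tau\leq\bar\tau,\qquad N\geq\frac{4}{\lambda\tau}\log\frac1\tau,
\end{equation}
condition \eqref{eq:param} holds and every $\xi\in\Xo$ has a plan $z$ with
\begin{equation}\label{eq:cover}
W(\xi,z)<\Gamma,\qquad(1+\varepsilon)W(\xi,z)<\bar V(\xi).
\end{equation}
Finitely many plans suffice for all of $\Xo$. Started from such a pair, the closed loop satisfies Theorem \ref{trm:main} and has cost less than $\bar V(\xi)$, for every $\alpha\geq0$. \sqr
\end{trm}
\medskip
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
If $V$ is continuous on $\Xo$, one may take $\bar V=V+\eta$ for any $\eta>0$. The step $\tau$ thus determines how many states are covered and at what cost, but not whether the loop is stable. The stabilizability in Assumption \ref{ass:plant} cannot be weakened either, as the following classical fact (cf.\ \cite{Zabczyk}) shows.
\medskip
\begin{prp}\label{prp:necessary}
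Let $f$ be $C^2$ with $f(0)=0$. Suppose that a locally Lipschitz dynamic feedback, whose vector field and output vanish at the origin, makes the origin locally exponentially stable. Then $(A,B)$ is stabilizable. \sqr
\end{prp}
\medskip
\begin{IEEEproof}
Let $b\in\mathbb{C}^n$ satisfy $b^*A=sb^*$ and $b^*B=0$, with $\mathrm{Re}\,s\geq0$. Start the controller at zero and take $\xi(0)$ small. Then $\frac{d}{dt}b^*\xi=sb^*\xi+O(|y|^2)$, and $|y(t)|$ is at most $|\xi(0)|$ times a fixed decaying exponential. Multiplying by $\exp(-st)$ and integrating over $[0,\infty)$ gives $b^*\xi(0)=O(|\xi(0)|^2)$. This forces $b=0$, so the Hautus test is satisfied.
\end{IEEEproof}
\medskip
\begin{rmk}
Two limitations should be noted. First, Theorem \ref{trm:cover} asserts that good initial plans exist. In a nonconvex problem, the gradient flow need not find them from an arbitrary start. Second, when $F>0$, the factor $\exp(CJ)$ can make $\bar\tau$ and the margin in Corollary \ref{cor:iss} very small. \sqr
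\end{rmk}

\section{Auxiliary Control Loop}\label{s:aux}
For transfers between steady states, the search for an initial plan can be avoided altogether. This section follows \cite{Source} in adding an ERG \cite{ERG}, with $\Gamma-W$ as its safety margin.
\medskip
\begin{ass}\label{ass:path}
There is a $C^1$ path $\bar y_r=(\bar\xi_r,\bar\nu_r)$, $r\in[0,1]$, with $\bar y_1=0$. For each $r$, $f(\bar y_r)=0$, $h(\bar y_r)<0$, and the linearization at $\bar y_r$ is stabilizable. \sqr
\end{ass}
\medskip
Let $K_r$ and $P_r$ be the LQR gain and Riccati matrix of that linearization for identity weights, with $P_r$ scaled by a constant so that $P_r\preceq I$ for all $r$. Both are $C^1$ in $r$ by the implicit function theorem. Apply Section \ref{s:strategy} to the data $f(\bar y_r+\cdot)$, $h(\bar y_r+\cdot)$, $l$, $K_r$, $P_r$ and to the state $\xi-\bar\xi_r$, and call the resulting merit function $W_r(\xi,z)$. By compactness, the constants in \eqref{eq:lyap}--\eqref{eq:param} can be chosen independently of $r$, and then so are $C$, $\rho$ and $\Gamma$. Use $W_r$ in the first line of \eqref{eq:ctrl}, together with
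\begin{equation}\label{eq:erg}
\begin{cases}
\nu=\bar\nu_r+u_0+K_r(\xi-\bar\xi_r-x_0),\\
\dot r=\beta\,\bigl(\Gamma-W_r(\xi,z)\bigr)_+(1-r).
\end{cases}
\end{equation}
\begin{trm}\label{trm:erg}
Let Assumptions \ref{ass:plant}--\ref{ass:path} hold, with parameters as above. Take any $\alpha\geq0$ and $\beta>0$. If $r(0)\in[0,1]$ and $W_{r(0)}(\xi(0),z(0))\leq\Gamma$, then $h(\xi,\nu)\leq-\delta/2$ at all times, and $(\xi,z,r)$ converges exponentially to the stable equilibrium $(0,0,1)$. The initial condition is met by $z(0)=0$ whenever $|\xi(0)-\bar\xi_{r(0)}|_{P_{r(0)}}\leq\rho$. \sqr
\end{trm}
\medskip
\begin{IEEEproof}
The set $\{r\in[0,1],\,W_r\leq\Gamma\}$ is compact, and $\partial_rW_r$ is bounded on it by some $c$. Since $\dot r\geq0$, Proposition \ref{prp:merit} gives
\begin{equation}\label{eq:Wr}
\dot W_r\leq-\sigma W_r+c\,\dot r
\end{equation}
on this set. Where $W_r=\Gamma$, one has $\dot r=0$ and hence $\dot W_r<0$. The set is therefore invariant, and \eqref{eq:safe} yields the constraints.

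Integrating \eqref{eq:Wr} and using $\int_0^\infty\dot r\,dt\leq1$ gives $\int_0^\infty W_r\,dt\leq(\Gamma+c)/\sigma$. By \eqref{eq:erg},
\[
1-r(t)\leq(1-r(0))\exp\bigl(\beta(\Gamma+c)/\sigma-\beta\Gamma t\bigr).
\]
Thus $\dot r\leq\beta\Gamma(1-r)$ decays exponentially, and so does $W_r$ by \eqref{eq:Wr}. As in Theorem \ref{trm:main}, $W_r\geq c_1|(\xi-\bar\xi_r,z)|^2$ uniformly in $r$, which proves convergence. Stability follows because $r$ is nondecreasing and, by \eqref{eq:Wr}, $W_r$ never exceeds its initial value by more than $c(1-r(0))$. Finally, $W_r(\xi,0)=M|\xi-\bar\xi_r|_{P_r}^2$.
\end{IEEEproof}
\medskip
Unlike \cite[Theorem 2]{Source}, this result involves no tolerance and no restriction on $\tau$, $\alpha$ or the governor gain.

\section{Linear-Convex Optimal Control Problems}\label{s:convex}
This section returns to the class of problems treated in \cite{Source}, for which the warm start can be dropped.
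\medskip
\begin{ass}\label{ass:convex}
The plant is $f(\xi,\nu)=A\xi+B\nu$, the cost $l$ is strongly convex, and $h=(h_\xi(\xi),h_\nu(\nu))$ has convex entries. \sqr
\end{ass}
\medskip
Take $L=F=0$, so that $q_k=0$ and $C=0$. Then $W$ is convex, and it is strongly convex in $z$ with some modulus $\mu>0$. Denote its minimizer in $z$ by $z^\star(\xi)$ and its minimum by $W^\star(\xi)$. To protect the input constraints while the plan is still poor, define
\[
\Pi(v)=\frac{v}{\max_j\,\max\{1,\,1-h_{\nu,j}(v)/h_{\nu,j}(0)\}}.
\]
This map is locally Lipschitz and satisfies $|\Pi(v)|\leq|v|$. It fixes every $v$ with $h_\nu(v)\leq0$, and convexity gives $h_\nu(\Pi(v))\leq0$ for all $v$.
\medskip
\begin{trm}\label{trm:convex}
Let Assumptions \ref{ass:plant}, \ref{ass:cost} and \ref{ass:convex} hold, and take any parameters satisfying \eqref{eq:param}.
\begin{enumerate}[1.]
\item For every $\alpha\geq0$, all solutions of \eqref{eq:plant}, \eqref{eq:ctrl} satisfy $W(t)\leq\exp(-\sigma t)W(0)$. The origin is thus globally asymptotically stable, and all solutions converge exponentially.
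\item Let Assumption \ref{ass:compact} hold as well, and replace the output by $\nu=\Pi(u_0+Ke)$. Let $\Xo$ be a compact set on which $W^\star<\Gamma$, and let $\mathcal{Z}_0$ be any bounded set of plans. There exist $\alpha_0,c$ such that, for $\alpha\geq\alpha_0$, every solution starting in $\Xo\times\mathcal{Z}_0$ satisfies $h(\xi,\nu)\leq0$ at all times, converges exponentially to the origin, and obeys
\begin{subequations}
\begin{gather}
|z(t)-z^\star(\xi(t))|\leq c\bigl(\exp(-\mu\alpha t)+1/\alpha\bigr),\label{eq:track}\\
\int_0^\infty l(\xi,\nu)\,dt\leq(1+\varepsilon)W^\star(\xi(0))+c\,\frac{\log\alpha}{\alpha}.\label{eq:cold}
\end{gather}
\end{subequations}
\end{enumerate}
\sqr
\end{trm}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
Point 1 says nothing about the constraints outside $\Omega$, where they may be impossible to meet. Point 2 combines with Theorem \ref{trm:cover} as follows.
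\medskip
\begin{cor}
Let Assumptions \ref{ass:plant}, \ref{ass:cost} and \ref{ass:convex} hold, let $\Xo\subset\Sc$ be compact, and let $\eta>0$. If $\Yc$ is unbounded, append bounds as in Theorem \ref{trm:cover}. The parameters can be chosen so that, for any bounded $\mathcal{Z}_0$ and all sufficiently large $\alpha$, the saturated controller steers $\Xo\times\mathcal{Z}_0$ to the origin without violating the constraints and with cost at most $V(\xi(0))+\eta$. \sqr
\end{cor}
\medskip
\begin{IEEEproof}
The set $\Sc$ is open by Step 1 in the proof of Theorem \ref{trm:cover}. Convex combinations of admissible trajectories are admissible, so $V$ is convex and hence continuous on $\Sc$. Apply Theorem \ref{trm:cover} with $\bar V=V+\eta/2$, and then Point 2 of Theorem \ref{trm:convex}.
\end{IEEEproof}

\section{Analytical Case Study}\label{s:case}
This section uses one example to explain the roles of the tightening and of the warm start. Consider $\dot\xi=\nu$ in the plane, with $l(y)=|y|^2$ and
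\[
h(\xi,\nu)=\bigl(1-|\xi-o|^2,~|\xi|^2-36,~|\nu|^2-1\bigr),
\]
where $o=(3,0)$ is the center of an obstacle. Valid constants are $K=-I$, $P=I$, $\lambda=2/5$, $\kappa=\sqrt2$, $L=2$, $F=0$ and $H=18$. Every point of the connected open set $\{|\xi-o|>1,\,|\xi|<6\}$ can be moved slowly to the origin inside that set, so this set is $\Sc$.

\subsection{Role of the Tightening}
If $x_k\neq x_{k+1}$ both lie on the obstacle boundary, then
\[
\tau\Dc|x_k-o|^2=-|x_{k+1}-x_k|^2<0.
\]
The shift therefore destroys the untightened constraint at once, however small $\tau$ is.

To see how the error accumulates, use complex notation and take an infinitely long circular plan $x_k=o+R\exp(\mathrm{i}k\theta)$, with $u_k=(x_{k+1}-x_k)/\tau$. Under \eqref{eq:shift},
\[
|x_0(t)-o|^2=R^2\exp\bigl(-2(1-\cos\theta)\,t/\tau\bigr).
\]
For fixed $k$ and $\tau$, the loss at time $k\tau$ is $kR^2\theta^2+O(\theta^4)$ as $\theta\to0$. The initial value of $q_k$ is also $kR^2\theta^2+O(\theta^4)$. In this example, \eqref{eq:q} is exact to leading order, including the factor $k$.

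\subsection{Role of the Warm Start}
Let $\Xo$ be the circle $|\xi-o|=2$, which lies in $\Sc$. Theorem \ref{trm:cover} provides one controller of the form \eqref{eq:ctrl} and finitely many initial plans that handle all of $\Xo$, for every $\alpha\geq0$. The choice among these plans has to be discontinuous, because of a standard topological obstruction (cf.\ \cite{Sontag}).
\medskip
\begin{prp}\label{prp:obstacle}
Consider any locally Lipschitz dynamic feedback for this plant, with an asymptotically stable closed-loop equilibrium at which $\xi=0$. If its initial state depends continuously on $\xi(0)\in\Xo$, then some solution starting on $\Xo$ enters the obstacle or fails to converge to that equilibrium. \sqr
\end{prp}
\medskip
\begin{IEEEproof}
Suppose otherwise. The closed-loop initial conditions form a compact subset of the domain of attraction, so convergence from them is uniform. The map $(t,\xi(0))\mapsto\xi(t)$ then deforms $\Xo$ into a loop inside $\{|\xi|<1\}$ without meeting $o$. The winding number about $o$ changes from one to zero, which is impossible.
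\end{IEEEproof}
\medskip
Point 2 of Theorem \ref{trm:convex} thus has no general nonconvex counterpart for controllers of this regularity, however fast the optimizer is.

\section{Conclusions}
This paper has embedded nonlinear MPC with nonconvex constraints in a closed-form differential equation. Under Assumptions \ref{ass:plant}--\ref{ass:compact}, and from an explicit set of initial states and plans, the closed loop is exponentially stable and satisfies the constraints for every discretization step and optimizer gain. With suitable weights, a fine grid and a long horizon, that set covers any compact subset of $\Sc$. A warm start is unavoidable in general, but it can be replaced by a reference governor near a suitable path of steady states, or by a large gain and an input saturation in the linear-convex case. The results are analytical and have not been tested numerically. A natural next step is to let $K$ and $P$ vary along the plan, which may reduce the conservatism caused by the factor $\exp(CJ)$.

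\appendix
\subsection*{Proof of Proposition \ref{prp:shift}}
Put $\Delta_k=z_{k+1}-z_k$ and $v_k=(x_{k+1}-x_k)/\tau$. Because $z_k=0$ for $k\geq N$, the identities
\[
\tau\Dc z_k=\Delta_k,\quad\tau\Dc\Delta_k=\Delta_{k+1}-\Delta_k,\quad\tau\Dc v_k=v_{k+1}-v_k
\]
hold for all $k\geq0$. For $k\geq1$,
\begin{align*}
\tau\Dc q_k&=Lk\,\Delta_{k-1}^T(\Delta_k-\Delta_{k-1})\\
&\leq\tfrac L2k\bigl(|\Delta_k|^2-|\Delta_{k-1}|^2\bigr)=q_{k+1}-q_k-\tfrac L2|\Delta_k|^2.
\end{align*}
For $k=0$, the first and last expressions are both zero. The segment from $z_k$ to $z_{k+1}$ lies in $\mathrm{conv}\,\Yc$, so Taylor's theorem gives
\[
\tau\Dc\varphi(z_k)=\nabla\varphi(z_k)^T\Delta_k\leq\varphi(z_{k+1})-\varphi(z_k)+\tfrac L2|\Delta_k|^2.
\]
Adding the two estimates proves the first claim.

Constants are subsolutions, and so are nonnegative linear combinations of subsolutions. If $g_k$ is a subsolution, then so is $\psi(g_k)$ with $\psi(s)=(s_+)^2$. Indeed, $\psi$ is nondecreasing and convex, whence
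\[
\tau\Dc\psi(g_k)\leq\psi'(g_k)(g_{k+1}-g_k)\leq\psi(g_{k+1})-\psi(g_k).
\]
By \eqref{eq:L}, the sequences $l(z_k)+q_k$, $h_i(z_k)+q_k+2\delta$ and
\[
q_k\pm d_{k,j}=\pm v_{k,j}+\bigl(\mp f_j(z_k)+q_k\bigr)
\]
are subsolutions. Each of $J$ and $D$ therefore has the form $G=\sum_{k=0}^N\tau\omega_kg_k$ for a subsolution $g_k$. In both cases $g_{N+1}=0$, since $q_{N+1}=0$, $d_{N+1}=0$, $l(0)=0$ and $h(0)\leq-2\delta$. Using $\omega_{-1}=1$ and $\omega_k-\omega_{k-1}=\sigma\tau\omega_k$, summation by parts gives
\[
\Dc G\leq\sum_{k=0}^N\omega_k(g_{k+1}-g_k)=-g_0-\sigma G.
\]
Since $q_0=0$, one has $g_0\geq l(z_0)$ for $J$ and $g_0=|d_0|^2$ for $D$. This proves \eqref{eq:JD}.

\subsection*{Proof of Proposition \ref{prp:merit}}
All terms in $W$ are nonnegative, $\omega_k\geq1$, and $W\leq M\rho^2\leq M\delta^2$. It follows that
\[
h(z_k)\leq-\delta\quad\text{for all }k,\qquad|e|_P\leq\rho.
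\]
In particular, Proposition \ref{prp:shift} applies.

Consider the segment $y_\theta=z_0+\theta(e,Ke)$, $\theta\in[0,1]$, which ends at $(\xi,\nu)$. As long as it remains in $\Yc$, \eqref{eq:H} gives $h(y_\theta)\leq-\delta+H\kappa\rho\leq-\delta/2$. By continuity it never leaves $\Yc$, and \eqref{eq:safe} follows. By \eqref{eq:H}, $\sqrt l$ is $H$-Lipschitz along the segment, so
\[
\sqrt{l(\xi,\nu)}\leq\sqrt{l(z_0)}+H\kappa|e|_P.
\]
The Cauchy--Schwarz inequality turns this into \eqref{eq:stage}.

Next, $\Dc x_0=f(z_0)+d_0$, so that
\[
\Dc e=f(y_1)-f(y_0)-d_0=(A+BK)e+R_0-d_0.
\]
Integrating $Df-Df(0)$ along the segment and using \eqref{eq:F} bounds the remainder by
\[
|R_0|\leq F\kappa\bigl(|z_0|+\kappa|e|_P\bigr)|e|_P.
\]
By \eqref{eq:lyap} and $P\preceq I$,
\[
\Dc|e|_P^2\leq-5\lambda|e|_P^2+2|e|_P\bigl(|R_0|+|d_0|\bigr).
\]
Young's inequality, Assumption \ref{ass:cost} and \eqref{eq:Gamma} give
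\begin{gather*}
2F\kappa|z_0|\leq\lambda+Cl(z_0),\qquad2F\kappa^2|e|_P\leq\lambda,\\
2|e|_P|d_0|\leq\lambda|e|_P^2+|d_0|^2/\lambda.
\end{gather*}
Hence $\Dc|e|_P^2\leq(Cl(z_0)-2\lambda)|e|_P^2+|d_0|^2/\lambda$. Together with \eqref{eq:JD}, $D\geq0$ and $\sigma\leq\lambda$, this yields
\begin{equation}\label{eq:DE}
\Dc E\leq\bigl(Cl(z_0)-\sigma\bigr)E-\lambda|e|_P^2.
\end{equation}
Finally,
\[
\Dc W=\Dc J+M\exp(CJ)\bigl(CE\,\Dc J+\Dc E\bigr).
\]
Since $CE\,\Dc J\leq-Cl(z_0)E$, the growth term in \eqref{eq:DE} cancels. Applying \eqref{eq:JD} to the remaining $\Dc J$ gives \eqref{eq:DW}.

\subsection*{Proof of Theorem \ref{trm:cover}}
\textbf{Step 1: A uniform family of trajectories.} The claim is that there exist $\delta,\eta,c_0>0$ such that each $\xi\in\Xo$ has a Lipschitz admissible trajectory with
\begin{equation}\label{eq:family}
\begin{gathered}
h(y(s))\leq-3\delta,\qquad\int_0^\infty l(y)\,ds\leq\bar V(\xi)-3\eta,\\
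|y(s)|+|\dot y(s)|\leq c_0\exp(-\lambda s)\quad\text{a.e.}
\end{gathered}
\end{equation}
By compactness, it suffices to prove this for $\xi$ near a given $\xi^\circ\in\Xo$. Choose an admissible trajectory $y^\circ=(x^\circ,u^\circ)$ from $\xi^\circ$ with cost below $\bar V(\xi^\circ)$, and write that cost as $\bar V(\xi^\circ)-6\eta$.

Consider the auxiliary system
\[
\dot x=f(x,Kx+\tilde u),\qquad\dot{\tilde u}=-2\lambda\tilde u,\qquad y=(x,Kx+\tilde u).
\]
By \eqref{eq:lyap}, the eigenvalues of its linearization have real parts at most $-2\lambda$. There are thus $b,c>0$ such that $|y(0)|<b$ implies $|y(s)|+|\dot y(s)|\leq c|y(0)|\exp(-\lambda s)$. Reduce $b$ until these solutions also satisfy $h(y)\leq h(0)/2$ and have cost at most $\eta$.

Since $y^\circ$ is square integrable, $|y^\circ(T)|<b$ for some $T>0$. On $[0,T]$, replace $u^\circ$ by a fixed polynomial that is uniformly close to it, and replace $\xi^\circ$ by any nearby $\xi\in\real^n$. By continuous dependence, the resulting trajectories exist on $[0,T]$ and are uniformly close to $y^\circ$. They therefore share a negative upper bound on $h$ and a bound on $|y|+|\dot y|$. They also satisfy $|y(T)|<b$, and their cost on $[0,T]$ is at most $\bar V(\xi^\circ)-5\eta$.

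Continue each of them with the auxiliary system, starting from $\tilde u(T)=u(T)-Kx(T)$, so that the input stays continuous. The total cost is at most $\bar V(\xi^\circ)-4\eta$, and continuity of $\bar V$ gives \eqref{eq:family}. The construction also shows that $\Sc$ is open, and letting $s\to\infty$ in \eqref{eq:family} gives $h(0)\leq-3\delta$.

\medskip
\textbf{Step 2: Choice of $M$.} If $\Yc$ is unbounded, take $R^2\geq c_0^2+3\delta$. Then \eqref{eq:family} also holds for the appended constraints, and Assumption \ref{ass:compact} is satisfied. Fix any constants that satisfy \eqref{eq:constants}. This fixes $C$ and $\rho$. With $\hat V=\max_{\Xo}\bar V$, choose $M$ so large that
\begin{equation}\label{eq:M}
\Gamma\geq\hat V,\qquad\varepsilon\hat V\leq\eta.
\end{equation}

\textbf{Step 3: Sampling.} Let $\sigma\leq\lambda/8$ and $\tau<\min\{1,1/\lambda\}$, so that \eqref{eq:param} holds. Let $N$ satisfy \eqref{eq:N}, that is,
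\[
\exp(-\lambda N\tau/2)\leq\tau^2.
\]
Set $z_k=y(k\tau)$ for $k<N$, which gives $e=0$. In the rest of the proof, $c$ denotes constants independent of $\xi$, $\sigma$, $\tau$ and $N$.

For $1\leq k<N$, \eqref{eq:family} gives $|z_k-z_{k-1}|\leq c\tau\exp(-\lambda k\tau)$, so
\[
q_k\leq c\tau(k\tau)\exp(-2\lambda k\tau)\leq c\tau\exp(-\lambda k\tau).
\]
For $k\leq N-2$, the defect $d_k$ is the mean of $f(y(s))-f(y(k\tau))$ over $[k\tau,(k+1)\tau]$, so $|d_k|\leq c\tau\exp(-\lambda k\tau)$. At the end of the plan, $d_N=0$ and $|z_{N-1}|\leq c\exp(-\lambda N\tau)$. Hence
\[
q_N+|d_{N-1}|\leq c\tau^{-1}\exp(-\lambda N\tau)\leq c\tau\exp(-\lambda N\tau/2).
\]
Altogether,
\begin{equation}\label{eq:small}
q_k+|d_k|\leq c\tau\exp(-\lambda k\tau/2),\qquad0\leq k\leq N.
\end{equation}
For small $\tau$ this implies $q_k\leq\delta$, and all constraint penalties in $J$ vanish.

Since $\sigma\tau\leq1/8$, one has $\omega_k\leq\exp(2\sigma(k+1)\tau)$. Consequently,
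\[
\omega_k\leq c\exp(\lambda k\tau/4),\qquad\omega_k-1\leq c\sigma\exp(\lambda k\tau/2).
\]
With \eqref{eq:small}, the first bound gives $\sum_k\tau\omega_kq_k\leq c\tau$ and $D\leq c\tau^2$. With $l(z_k)\leq c\exp(-\lambda k\tau)$, the second gives $\sum_k\tau(\omega_k-1)l(z_k)\leq c\sigma$. Moreover, the total variation of $s\mapsto l(y(s))$ is at most $c$, so $\sum_k\tau l(z_k)\leq\int_0^\infty l(y)\,ds+c\tau$. Therefore
\[
J\leq\bar V(\xi)-3\eta+c(\sigma+\tau),\qquad M\exp(CJ)E\leq c\tau^2.
\]
Fix $\sigma$ and $\bar\tau$ small enough that $W\leq\bar V(\xi)-2\eta$ for all $\tau\leq\bar\tau$. Then \eqref{eq:M} gives \eqref{eq:cover}.

For a fixed plan, the inequalities \eqref{eq:cover} define a relatively open subset of $\Xo$. By compactness, finitely many plans suffice. The last assertion follows from Theorem \ref{trm:main}.

\subsection*{Proof of Theorem \ref{trm:convex}}
\textbf{Point 1:} In the proofs of \eqref{eq:JD} and \eqref{eq:DW}, membership in $\Omega$ served only to justify the Hessian bound \eqref{eq:L} and to estimate $R_0$. Under Assumption \ref{ass:convex}, the Hessian bound holds everywhere with $L=0$, and $R_0=0$. Hence \eqref{eq:DW} holds globally, and $\dot W\leq-\sigma W$. The bounds $W\geq c_1|(\xi,z)|^2$ and $W(0)=0$ do not use Assumption \ref{ass:compact}, and the claim follows.

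\medskip
\textbf{Point 2:} Here $c$ denotes constants independent of $\alpha$ and of the initial condition in $\Xo\times\mathcal{Z}_0$. The gradient $\nabla_zW$ is $2M$-Lipschitz in $\xi$. By strong convexity, $z^\star$ is $(2M/\mu)$-Lipschitz, and $z^\star(0)=0$. Put $\zeta=|z-z^\star(\xi)|$, which is locally Lipschitz in time. Strong convexity gives $(z-z^\star)^T\nabla_zW\geq\mu\zeta^2$. Since the shift is linear and $|\Pi(v)|\leq|v|$, it follows that, almost everywhere,
\begin{equation}\label{eq:zeta}
|\dot\xi|\leq c(|\xi|+\zeta),\qquad\dot\zeta\leq-\mu\alpha\zeta+c(|\xi|+\zeta).
\end{equation}
By Gronwall's inequality, $(\xi,z)$ exists and is bounded on $[0,1]$, uniformly in $\alpha$. Thus $\dot\zeta\leq-\mu\alpha\zeta+c$, which gives \eqref{eq:track} on $[0,1]$.

Let $t_1=\log\alpha/(\mu\alpha)$, with $\alpha\geq3$ so large that $t_1\leq1$. Then $\zeta(t_1)\leq c/\alpha$, and $|\xi(t)-\xi(0)|\leq ct_1$ on $[0,t_1]$. Since $W$ is Lipschitz on bounded sets,
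\[
\max\Bigl\{W(\xi(t_1),z(t_1)),\,\max_{t\leq t_1}W^\star(\xi(t))\Bigr\}\leq W^\star(\xi(0))+c\,\frac{\log\alpha}{\alpha}.
\]
The right-hand side is below $\Gamma$ for large $\alpha$, uniformly on $\Xo$. For $t\leq t_1$, the pair $(\xi(t),z^\star(\xi(t)))$ then lies in $\Omega$, so \eqref{eq:safe} gives $h_\xi(\xi(t))<0$. The input constraints hold because of $\Pi$.

At time $t_1$ the closed-loop state lies in $\Omega$, where $\Pi$ is inactive by \eqref{eq:safe}. By uniqueness, the solution coincides from then on with that of \eqref{eq:plant}, \eqref{eq:ctrl}, and Theorem \ref{trm:main} applies. The cost incurred on $[0,t_1]$ is at most $ct_1$, so \eqref{eq:cost} yields \eqref{eq:cold}. Finally, $(\xi,z)$ is now bounded for all times, uniformly in $\alpha$, so \eqref{eq:zeta} extends \eqref{eq:track} to all $t\geq0$.

\end{document}
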